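# Randomized Algorithms for Split Variational Inclusion and Fixed Point Problems: Fejér Monotonicity and Strong Convergence with Any Probability Less Than One

Claude

*Autonomous unpublished manuscript*

**Abstract:** The basic methods for split variational inclusion and fixed point problems in real Hilbert spaces are Fejér monotone, meaning that no step increases the distance to any solution, but they may converge only weakly. We show that randomization gives strong convergence without giving up this property. For each $\eta\in(0,1)$ we construct a self-adaptive algorithm with two output sequences, for solvable problems with maximal monotone operators and a nonexpansive mapping. One sequence is Fejér monotone in every run and converges strongly to a solution with probability at least $1-\eta$. The other converges strongly to a solution almost surely. For suitable parameters, it is Fejér monotone with respect to the solutions in a prescribed ball with probability at least $1-\eta$, and almost surely it is eventually Fejér monotone with respect to every bounded set of solutions. The algorithm needs no operator norm and stores an unbounded, but arbitrarily slowly growing, number of iterates. A randomized parameter search gives the first guarantee for the proximal point algorithm itself. For methods that access the problem through resolvents in an infinite-dimensional separable space, we prove that $\eta=0$ is impossible, that the ball cannot be omitted, and that no deterministic method combines strong convergence with any of these three forms of monotonicity on all problems.

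**Keywords:** split variational inclusion; fixed point problem; randomized algorithms; Fejér monotonicity; strong convergence

**MSC:** 47H05; 47H09; 47J25; 68W20

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose linear image lies in another. Moudafi [2] and Byrne et al. [3] replaced the sets by the solution sets of monotone inclusions. Let $X_1,X_2$ be real Hilbert spaces, $A_i:X_i\to2^{X_i}$ maximal monotone, and $B:X_1\to X_2$ bounded and linear. The split variational inclusion problem is to find a point of
$$\Lambda=\{x\in X_1:\ 0\in A_1x,\ 0\in A_2(Bx)\}.$$
Write $R^A_\mu=(I+\mu A)^{-1}$ and $G_i=I-R^{A_i}_{\mu_i}$, where $\mu_1,\mu_2>0$. Byrne et al. [3] proved weak convergence of
$$x_{n+1}=R^{A_1}_{\mu_1}(x_n-\lambda B^*G_2Bx_n),\qquad 0<\lambda<2/\|B\|^2. \tag{1}$$
Kazmi and Rizvi [4] added the fixed point problem of a nonexpansive mapping $F$ and obtained strong convergence by a viscosity term.

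Filali, Dilshad, Alyasi and Akram [7] combined self-adaptive step sizes in the manner of López et al. [5] with the inertial term of Alvarez and Attouch [6]. Put $\Delta(x)=\|G_1x\|^2+\|B^*G_2Bx\|^2$. For $\tau_n\in(0,2)$ and $\zeta_n\in(0,1)$, define $T_nx$ by
$$v=x-\frac{\tau_n\|G_1x\|^2}{\Delta(x)}G_1x,\qquad v'=v-\frac{\tau_n\|G_2Bv\|^2}{\Delta(v)}B^*G_2Bv,\qquad T_nx=(1-\zeta_n)v'+\zeta_nFv', \tag{2}$$
where a quotient with zero denominator is read as $0$. The strong convergence theorem of [7] uses an additional term that pulls the iterates toward the origin. Corollaries 2 and 3 of that paper drop the term and assert strong convergence of
$$x_{n+1}=T_n\big(x_n+\phi_n(x_n-x_{n-1})\big),\qquad \phi_n\|x_n-x_{n-1}\|\le\delta_n,\qquad \sum_n\delta_n<\infty. \tag{3}$$
In the experiments of [7], the inertial parameters $\phi_n\ge0$ are drawn at random.

The assertion about (3) fails in general (Example 1), but it raises a basic question. Scheme (1), and scheme (3) up to summable errors, satisfy
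$$\|x_{n+1}-p\|\le\|x_n-p\|\qquad\text{for every solution }p. \tag{4}$$
*Can a method with property (4) converge strongly on every problem, and can random parameters help?*

The known results are discouraging. Güler [9] answered a question of Rockafellar [8] by showing that the proximal point algorithm can fail to converge strongly. The same happens for averaged nonexpansive iterations [10], alternating projections [11], and Cesàro means of firmly nonexpansive iterates [12]. Strong convergence is restored by Halpern's anchor [13], by the projections of Solodov and Svaiter [14], or by the weak-to-strong principle of Bauschke and Combettes [15], but these modifications do not preserve (4). The stochastic Fejér methods of [16,17] converge weakly almost surely and need further assumptions for strong convergence.

We show that the answer is positive with any probability less than one. Fix $\eta\in(0,1)$, and fix a solvable problem before the random choices are made.

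1. From any Fejér step satisfying a closedness condition, including (2), Algorithm 1 produces a sequence that satisfies (4) in every run and converges strongly to a solution with probability at least $1-\eta$ (Theorems 1 and 2).
2. The same algorithm produces a second sequence that converges strongly almost surely. For suitable parameters, it satisfies (4) for all solutions in a prescribed ball with probability at least $1-\eta$. Almost surely, it violates (4) only finitely often on each bounded set of solutions.
3. The iteration $x_{n+1}=R^A_{\mu_n}x_n$ converges strongly with probability at least $1-\eta$ under a randomized search for $\mu_n$. In the exceptional case, one search does not terminate (Theorem 3).
4. For resolvent methods in an infinite-dimensional separable space, these qualifications are necessary. In particular, a method that converges even weakly with probability one on all problems has, on some problems, arbitrarily small probability of being both Fejér monotone and strongly convergent. No deterministic method achieves the guarantees above (Theorems 4 and 5).

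To our knowledge, no earlier result obtains exact Fejér monotonicity together with strong convergence for general maximal monotone operators from resolvent evaluations alone. We claim no general rate of norm convergence, and the limit need not be the solution of minimum norm.

Several ideas come from elsewhere. Deciding at random when to wait for an event that may never occur is the "fireworks" argument of computability theory; see Rumyantsev and Shen [18]. Averaging with a stored iterate appears, on a fixed schedule, in the Lookahead method [19]. Lemma 2 adapts the Hilbert matrix argument for triangular truncation [20]. The impossibility proofs use a spiral of Hundal's type [11] and a resisting oracle in the sense of Nemirovsky and Yudin [21].

Section 2 collects the auxiliary results, and Section 3 states the algorithms. Section 4 proves the convergence and impossibility theorems. Section 5 gives two examples.

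## 2. Preliminaries

Throughout, $X$ is a real Hilbert space. Strong and weak convergence are written $\to$ and $\rightharpoonup$. We write $d(x,S)$ for the distance from $x$ to $S$, $P_S$ for the projection onto a closed convex set $S$, and $[t]_+=\max\{t,0\}$. We use the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{5}$$

**Definition 1.** A sequence is *Fejér monotone* with respect to $Q\subset X$ if (4) holds for all $n$ and all $p\in Q$. It is *eventually* Fejér monotone with respect to $Q$ if one of its tails is. A mapping $F$ is *quasi-nonexpansive* if $\|Fx-p\|\le\|x-p\|$ for all $x$ and all $p\in\operatorname{Fix}(F)$.

**Lemma 1** ([22], Chapters 4, 5 and 23). *Let $A$ be maximal monotone with $S=A^{-1}(0)\ne\emptyset$.*

*(i) The mappings $R^A_\mu$ and $I-R^A_\mu$ are firmly nonexpansive, and $\operatorname{Fix}(R^A_\mu)=S$ is closed and convex. In particular, for $p\in S$,*
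$$\langle x-R^A_\mu x,x-p\rangle\ge\|x-R^A_\mu x\|^2,\qquad \|R^A_\mu x-p\|^2+\|x-R^A_\mu x\|^2\le\|x-p\|^2.$$

*(ii) $R^A_\mu x\to P_Sx$ as $\mu\to\infty$.*

*(iii) A sequence that is Fejér monotone with respect to $S$ converges strongly to a point of $S$ if and only if $\inf_n d(x_n,S)=0$.*

The next lemma counts the steps that make substantial progress toward *some* point of a bounded set. The point may change from step to step.

**Lemma 2.** *Let $a_0,a_1,\dots$ be a finite or infinite sequence that is Fejér monotone with respect to a nonempty set $Q$, with $\|a_0-p\|\le r$ for all $p\in Q$. Let $\gamma>0$. Then at most $\exp(30r^2/\gamma)$ indices $k$ satisfy*
$$\|a_{k-1}-p\|^2-\|a_k-p\|^2>\gamma\quad\text{for some }p\in Q.$$

**Proof.** Take $N$ such indices. After deleting the other terms except $a_0$, we may assume that they are $1,\dots,N$, with corresponding points $p_1,\dots,p_N$. Put $a_k=a_0$ for $k<0$ and $a_k=a_N$ for $k>N$. Place the origin at a point of $Q$. Then $\|a_k\|$ is nonincreasing, $\|a_k\|\le r$ and $\|p_k\|\le2r$. By monotonicity,
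$$\Sigma:=\sum_{k=1}^N\sum_{s=1}^N\frac{\|a_{k-s}-p_k\|^2-\|a_{k+s}-p_k\|^2}{s}\ \ge\ \gamma N\log(N+1).$$
On the other hand,
$$\Sigma=\sum_{s=1}^N\frac1s\sum_{k=1}^N\big(\|a_{k-s}\|^2-\|a_{k+s}\|^2\big)+2\sum_{k=1}^N\langle p_k,c_k\rangle,\qquad c_k=\sum_{s=1}^N\frac{a_{k+s}-a_{k-s}}{s}.$$
By telescoping, the inner sum in the first term is at most $2sr^2$. That term is therefore at most $2Nr^2$.

The $c_k$ arise by convolving the $3N$ vectors $a_{1-N},\dots,a_{2N}$ with a kernel whose Fourier transform has modulus $2\left|\sum_{s\le N}\sin(st)/s\right|$. This is at most $4$, by the classical bound $\left|\sum_{s\le N}\sin(st)/s\right|\le\int_0^\pi\frac{\sin u}{u}\,du<2$ (see [23]). Parseval's identity gives $\sum_{k=1}^N\|c_k\|^2\le48Nr^2$. By the Cauchy–Schwarz inequality, $\Sigma\le(2+16\sqrt3)Nr^2\le30Nr^2$, and the claim follows. □

**Lemma 3.** *Every infinite-dimensional closed subspace of $X$ contains unit vectors $u_i$ and vectors $g_i$ $(i\ge1)$ with the following properties.*

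*(i) $\langle g_k,u_i\rangle\ge0$ for $k\le i$. For each $i$, $\langle g_k,u_i\rangle=0$ for all large $k$.*

*(ii) Suppose that $\rho>0$ and $c,z_0,z_1,\ldots\in X$ satisfy*
$$\langle z_0-c,u_1\rangle=\rho,\qquad\|z_0-c\|\le2\rho,\qquad\sum_{i\ge1}[\langle g_i,c-z_i\rangle]_+\le\rho/4, \tag{6}$$
$$\|z_i-p\|\le\|z_{i-1}-p\|\qquad\text{for }i\ge1\text{ and }p\in\{c,\ c+16\rho u_i\}. \tag{7}$$
*Then $\{z_i\}$ does not converge strongly.*

**Proof.** Take an orthonormal sequence $\{e_m\}_{m\ge1}$ in the subspace, and put $N_m=2^{m+2}$ and $h_m=\pi/(2N_m)$. Let $\{u_i\}$ list the vectors
$$\cos(lh_m)e_m+\sin(lh_m)e_{m+1},\qquad m\ge1,\quad0\le l<N_m,$$
in lexicographic order of $(m,l)$. Then $u_i\rightharpoonup0$. If $i$ corresponds to $(m,l)$, put $\kappa_i=\cos h_m$ and
$$g_i=u_{i+1}-\kappa_iu_i=\sin h_m\,\big(-\sin(lh_m)e_m+\cos(lh_m)e_{m+1}\big).$$
The inner product of $g_i$ with the vector indexed by $(m,l')$ is $\sin h_m\sin((l'-l)h_m)$, which is nonnegative for $l'\ge l$. Its inner product is nonnegative with the vectors of block $m+1$, and zero with those of block $m'$ when $|m'-m|\ge2$. This proves (i). Also $\sum_i(1-\kappa_i)\le\sum_mN_mh_m^2/2=\pi^2/32$, so $\prod_i\kappa_i\ge1/2$.

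For (ii), put $D_i=\|z_i-c\|^2$. By (7), $D_i\le D_{i-1}$ and
$$\alpha_i:=[\langle z_{i-1}-z_i,u_i\rangle]_+\le\frac{D_{i-1}-D_i}{32\rho}.$$
Thus $\sum_i\alpha_i\le\rho/8$. The numbers $\rho_i=\langle z_i-c,u_i\rangle$ satisfy $\rho_1\ge\rho-\alpha_1$ and
$$\rho_{i+1}\ge\langle z_i-c,u_{i+1}\rangle-\alpha_{i+1}\ge\kappa_i\rho_i-[\langle g_i,c-z_i\rangle]_+-\alpha_{i+1}.$$
Hence $\rho_i\ge\rho/2-\rho/4-\rho/8=\rho/8$ for all $i$. Strong convergence of $\{z_i\}$ would give $\rho_i\to0$, because $u_i\rightharpoonup0$. □

We call such a family $(u_i,g_i)$ a *spiral*.

## 3. Randomized Iterative Methods

Let $S\subset X$ be nonempty, and let the mappings $T_n:X\to X$ satisfy the following conditions.

**(H1)** $\|T_nx-p\|\le\|x-p\|$ for all $n$, $x\in X$ and $p\in S$.

**(H2)** If $x_n\to z$ and $T_nx_n\to z$, then $z\in S$.

Theorem 2 verifies both conditions for (2).

Both algorithms use numbers $\varepsilon_j>0$ decreasing to $0$, and numbers $q_j>0$ with $\sum_jq_j\le\eta<1$. They also use independent random bits $b_{m,j}\in\{0,1\}$, for $m,j\ge1$, with $\mathbb P(b_{m,j}=1)=q_j$. We call $j$ a *level*.

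**Algorithm 1.** *Choose $x_1\in X$ and a nondecreasing sequence of positive integers $k_n\to\infty$. Put $m_j(1)=1$ for all $j$.*

*Iterative Step: Write $a_{j,n}=x_{m_j(n)}$ for the iterate stored at level $j$, and compute $w_n=T_nx_n$. Let $j_n$ be the least $j\le k_n$ with*
$$\|w_n-a_{j,n}\|>\varepsilon_j,$$
*and put $\phi_n=\frac12b_{m_{j_n}(n),\,j_n}$. If there is no such $j$, put $j_n=k_n+1$ and $\phi_n=0$. Set*
$$x_{n+1}=w_n-\phi_n(w_n-a_{j_n,n}),\qquad m_j(n+1)=\begin{cases}m_j(n),&j<j_n,\\ n+1,&j\ge j_n.\end{cases} \tag{8}$$

*Second Output: Let $i_n$ be the least $j\le k_n$ with $b_{m_j(n),j}=1$, or $k_n+1$ if there is none. Put $y_n=a_{i_n,n}$.*

**Algorithm 2.** *Let $A$ be maximal monotone on $X$. Choose $x_1\in X$ and put $m_j=1$ for all $j$.*

*Iterative Step: Select the least $j\le n$ with $\|x_{m_j}-R^A_nx_{m_j}\|>\varepsilon_j$, if one exists, and reset $m_j=n$. If a level $j$ was selected and $b_{n,j}=1$, try $\mu=1,2,4,\dots$ until*
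$$\|x_n-R^A_\mu x_n\|>\varepsilon_j,$$
*and let $\mu_n$ be this value. In all other cases put $\mu_n=1$. Set $x_{n+1}=R^A_{\mu_n}x_n$.*

**Remark 1.** In Algorithm 1, $m_j(n)=n$ for $j>k_n$. A step therefore needs one evaluation of $T_n$ and at most $k_n$ stored iterates and bits.

**Remark 2.** The inertial term in (8) is negative, delayed and random. If a stored point carries the bit $1$, the iterate is pulled halfway back to it once it has moved far enough away. Meanwhile $y_n$ waits at the stored point, so it never sees the backward move. The danger is an endless wait. At each level, only the last stored point can cause one.

## 4. Main Results

Put $S_r=\{p\in S:\|p-x_1\|\le r\}$ and $\theta_j=\sum_{i\le j}\varepsilon_i^{-2}$.

**Theorem 1.** *Assume (H1) and (H2), and let $\{x_n\}$ and $\{y_n\}$ be generated by Algorithm 1.*

*(i) Almost surely, $\{x_n\}$ converges strongly to a random point $z\in S$.*

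*(ii) In every run, $\{y_n\}$ is Fejér monotone with respect to $S$. With probability at least $1-\eta$, $y_n\to z$.*

*(iii) Let $r_0>0$ and suppose that*
$$q_j\le\eta\,2^{-j}\exp(-60\,j\,r_0^2\,\theta_j)\qquad(j\ge1). \tag{9}$$
*Consider the inequalities*
$$\|x_{n+1}-p\|\le\|T_nx_n-p\|\le\|x_n-p\|\qquad\text{for all }p\in S_r. \tag{10}$$
*With probability at least $1-\eta$, they hold for $r=r_0$ and all $n$. Almost surely, for every $r>0$, they hold for all but finitely many $n$.*

**Proof.** Write $x\preceq x'$ if $\|x-p\|\le\|x'-p\|$ for all $p\in S$. Call step $n$ a *trigger of level $j$* if $j_n=j\le k_n$. Call it a *correction of level $j$* if, in addition, $\phi_n=1/2$.

*Step 1: The stored points are ordered.* By (8), $m_1(n)\le m_2(n)\le\dots\le n$. We claim that, for all $j$ and $n$,
$$x_n\preceq a_{j+1,n}\preceq a_{j,n},\qquad\|x_l-a_{j,n}\|\le\varepsilon_j\quad\text{for }m_j(n)\le l\le n. \tag{11}$$
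This is clear for $n=1$. Assume it for $n$. Then $w_n\preceq x_n\preceq a_{j_n,n}$, so convexity of the norm gives
$$x_{n+1}\preceq a_{j_n,n}. \tag{12}$$
The levels below $j_n$ are unchanged and the others now store $x_{n+1}$. This proves the first part of (11) for $n+1$.

The second part is trivial for $j\ge j_n$. For $j<j_n$, the closed ball of radius $\varepsilon_j$ about $a_{j,n}$ contains $w_n$, by the choice of $j_n$. It contains $a_{j_n,n}$ by induction. Hence it contains $x_{n+1}$.

*Step 2: The number of corrections.* We have
$$a_{j,n+1}\preceq a_{j,n}\quad\text{unless step $n$ is a correction of a level below $j$.} \tag{13}$$
Indeed, nothing changes if $j<j_n$, and (12) applies if $j=j_n$. If $j>j_n$ and $\phi_n=0$, then $a_{j,n+1}=w_n\preceq x_n\preceq a_{j,n}$. In particular, $a_{j,n}\preceq a_{1,n}\preceq x_1$ for all $j$ and $n$.

Fix $p\in S$ and put $d=\|x_1-p\|$. At a correction of level $j$, identity (5) gives
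$$\|x_{n+1}-p\|^2<\tfrac12\|a_{j,n}-p\|^2+\tfrac12\|w_n-p\|^2-\tfrac14\varepsilon_j^2\le\|a_{j,n}-p\|^2-\tfrac14\varepsilon_j^2. \tag{14}$$
Let $C_j$ be the total number of corrections of levels at most $j$, with $C_0=0$. By (13), the sequence $\{a_{j,n}\}_n$ splits into at most $1+C_{j-1}$ Fejér monotone pieces. By (14), each piece contains at most $4d^2/\varepsilon_j^2$ corrections of level $j$. Thus, by induction and in every run,
$$1+C_j\le(1+C_{j-1})(1+4d^2/\varepsilon_j^2)\le\exp(4d^2\theta_j). \tag{15}$$

*Step 3: Independence.* The recursion for $\{x_n\}$ reads the bit $b_{m,j}$ only at a trigger $n$ of level $j$ with $m_j(n)=m$. There is at most one such step. Denote it by $t_{m,j}$, with $t_{m,j}=\infty$ if there is none.

Changing $b_{m,j}$ alone changes neither $t_{m,j}$ nor any of $x_n$, $w_n$, $m_i(n)$ with $n\le t_{m,j}$. An event determined by these quantities therefore depends only on the other bits, and is independent of $b_{m,j}$. Each $x_n$ depends on finitely many bits, so no question of measurability arises.

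*Step 4: Proof of (i).* By Step 3 and (15),
$$q_j\sum_m\mathbb P(t_{m,j}<\infty)=\sum_m\mathbb P(t_{m,j}<\infty,\ b_{m,j}=1)\le\mathbb E\,C_j<\infty.$$
So, almost surely, every level has finitely many triggers. Since $k_n\to\infty$, it follows that $j_n\to\infty$. Each $m_j(n)$ is then eventually equal to some $m_j^*$.

By (11) and the choice of $j_n$, both $x_n$ and $w_n$ eventually lie within $\varepsilon_j$ of $x_{m_j^*}$. As $j$ is arbitrary, both sequences are Cauchy and have the same limit $z$. By (H2), $z\in S$.

*Step 5: Proof of (ii).* If $i_n<j_n$, the levels up to $i_n$ are unchanged, and $y_{n+1}=y_n$.

If $i_n\ge j_n$, the levels below $j_n$ are unchanged and carry the bit $0$. Hence $i_{n+1}\ge j_n$ and $y_{n+1}=x_{n+1}$. When $i_n=j_n$, (12) gives $y_{n+1}\preceq y_n$. When $i_n>j_n$, we have $\phi_n=0$, so $y_{n+1}=w_n\preceq x_n\preceq y_n$. Thus $\{y_n\}$ is Fejér monotone.

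Let $L_{m,j}$ be the event that $m_j(n)=m$ for all $n\ge m$. On this event $t_{m,j}=\infty$, so changing $b_{m,j}$ leaves the event invariant. It is therefore independent of $b_{m,j}$. For fixed $j$ these events are disjoint, and so
$$\mathbb P(b_{m_j^*,j}=1)=\sum_m\mathbb P(L_{m,j})\,q_j\le q_j.$$
With probability at least $1-\eta$, all the bits $b_{m_j^*,j}$ vanish. In that case $i_n\to\infty$, and (11) gives $\|y_n-x_n\|\le\varepsilon_{i_n}\to0$.

*Step 6: Proof of (iii).* We may assume that $S_r\ne\emptyset$, so that (15) holds with $d\le r$. Call a trigger $n$ of level $j$ *risky* if
$$\|a_{j,n}-p\|^2-\|w_n-p\|^2>\varepsilon_j^2/2\quad\text{for some }p\in S_r.$$
By the first inequality in (14), a step that violates (10) is a risky trigger whose bit equals $1$.

At a risky trigger, the same point $p$ satisfies
$$\|a_{j,n}-p\|^2-\|a_{j,n+1}-p\|^2>\varepsilon_j^2/2.$$
This is immediate if $\phi_n=0$ and follows from (14) if $\phi_n=1/2$. Since $a_{j,n}\preceq x_1$, Lemma 2 applies with $Q=S_r$ to each Fejér monotone piece from Step 2. In every run, the number of risky triggers of level $j$ is therefore at most
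$$(1+C_{j-1})\exp(60r^2/\varepsilon_j^2)\le\exp(60r^2\theta_j).$$

By Step 3, the event that $t_{m,j}$ is finite and risky is independent of $b_{m,j}$. Summing over $m$ and $j$, the expected number of steps violating (10) is at most
$$\sum_jq_j\exp(60r^2\theta_j).$$
By (9), this is at most $\eta$ for $r=r_0$, which proves the first assertion. It is finite for every $r$, and taking $r=1,2,\dots$ proves the second. □

**Theorem 2.** *Let $A_1,A_2$ be maximal monotone and $B$ bounded and linear. Let $F:X_1\to X_1$ be nonexpansive, or merely continuous and quasi-nonexpansive. Assume that $S=\Lambda\cap\operatorname{Fix}(F)\neq\emptyset$ and*
$$\inf_n\tau_n(2-\tau_n)>0,\qquad\inf_n\zeta_n(1-\zeta_n)>0.$$
*Then Theorem 1 applies to Algorithm 1 with the self-adaptive mappings (2).*

**Proof.** Let $p\in S$. Lemma 1(i) gives
$$\langle G_1x,x-p\rangle\ge\|G_1x\|^2,\qquad\langle B^*G_2Bv,v-p\rangle\ge\|G_2Bv\|^2.$$
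In particular, $\Delta(v)=0$ implies $G_2Bv=0$. Expand the squares in (2), using $\|G_1x\|^2\le\Delta(x)$, $\|B^*G_2Bv\|^2\le\Delta(v)$ and (5). This gives
$$\|T_nx-p\|^2\le\|x-p\|^2-\Psi_n(x), \tag{16}$$
where
$$\Psi_n(x)=\tau_n(2-\tau_n)\left(\frac{\|G_1x\|^4}{\Delta(x)}+\frac{\|G_2Bv\|^4}{\Delta(v)}\right)+\zeta_n(1-\zeta_n)\|v'-Fv'\|^2.$$
Hence (H1) holds.

Suppose that $x_n\to z$ and $T_nx_n\to z$, and let $v_n,v_n'$ be the intermediate points in (2). By (16), $\Psi_n(x_n)\to0$. Since
$$\|v_n-x_n\|^2\le\frac{4\|G_1x_n\|^4}{\Delta(x_n)},\qquad\|v_n'-v_n\|^2\le\frac{4\|G_2Bv_n\|^4}{\Delta(v_n)},$$
we have $v_n\to z$ and $v_n'\to z$. The denominators are bounded because $\Delta$ is continuous. Thus $G_1x_n\to0$, $G_2Bv_n\to0$ and $v_n'-Fv_n'\to0$. By continuity $z\in S$, which proves (H2). □

The usual estimates for the uncorrected method are retained.

**Corollary 1.** *In Theorem 2, assume (9) with $r_0\ge d(x_1,S)$. With probability at least $1-\eta$, $\sum_n\Psi_n(x_n)\le d(x_1,S)^2$. Almost surely, $d(x_{n+1},S)\le d(T_nx_n,S)$ for all large $n$.*

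**Proof.** The set $S$ is closed and convex. For the first assertion, combine (10) with (16) at $p=P_Sx_1$ and sum. For the second, $\|P_Sw_n-p\|\le\|w_n-p\|\le d(x_1,S)$, so $P_Sw_n\in S_{2r_0}$. Apply (10) with $r=2r_0$. □

**Theorem 3.** *Let $A$ be maximal monotone with $S=A^{-1}(0)\neq\emptyset$. In every run, the iterates of Algorithm 2 are Fejér monotone with respect to $S$. With probability at least $1-\eta$, all searches terminate and $\{x_n\}$ converges strongly to a point of $S$.*

**Proof.** Put $d_n=d(x_n,S)$. Lemma 1(i) gives Fejér monotonicity and $\sum_n\|x_{n+1}-x_n\|^2\le d_1^2$. By Lemma 1(i) and (ii), a search at step $n$ and level $j$ terminates if and only if $d_n>\varepsilon_j$.

Let $L_{n,j}$ be the event that step $n$ is reached, selects level $j$, and has $d_n\le\varepsilon_j$. On this event $m_j$ becomes $n$, and level $j$ is never selected again. For fixed $j$ these events are therefore disjoint. Since $L_{n,j}$ is independent of $b_{n,j}$, the probability of an endless search is at most
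$$\sum_j\sum_n\mathbb P(L_{n,j})\,q_j\le\eta.$$

At most $1+d_1^2/\varepsilon_j^2$ searches of level $j$ are begun. By independence, their expected number is $q_j$ times the expected number of selections of level $j$. So, almost surely, each level is selected finitely often.

Suppose that this happens and that all searches terminate. Fix $j$. For large $n$ no level up to $j$ is selected. Hence $m_j$ has a final value $m$, and $\|x_m-R^A_nx_m\|\le\varepsilon_j$ for all large $n$. Lemma 1(ii) gives $d_m\le\varepsilon_j$. Thus $\inf_nd_n=0$, and Lemma 1(iii) applies. □

We now show that the qualifications in these theorems are necessary. For the rest of this section, $X$ is separable and infinite-dimensional. Let $\mathcal C$ be the class of convex $1$-Lipschitz functions $f:X\to[0,\infty)$ with $S_f=\{f=0\}\neq\emptyset$. Finding a point of $S_f$ is the split problem with $A_1=\partial f$, $A_2=0$ and $B=F=I$.

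**Definition 2.** A *resolvent method* starts at $x_1=0$. At step $n$ it chooses a query $(\xi_n,\mu_n)\in X\times(0,\infty)$, receives $\pi_n=R^{\partial f}_{\mu_n}\xi_n$ and $f(\pi_n)$, and outputs $x_{n+1}$. Each choice is a measurable function of a random seed and of the answers received so far. The method is *deterministic* if it does not use the seed.

There is no restriction on memory or on the location of queries. A method with several queries per iteration is covered by repeating its output. In particular, Algorithms 1 and 2 give resolvent methods.

We shall build $f$ while the method runs. Begin with $f=0$ and a *tolerance* $\lambda=1$, which may later be lowered but stays positive. To *impose the cut* $\langle g,p\rangle\ge\beta$ is to replace $f$ by
$$\max\{f,\ s(\beta-\langle g,\cdot\rangle)\},\qquad\text{where }s>0,\quad s(|\beta|+\|g\|)\le\lambda.$$
After finitely or countably many cuts, the resulting supremum is convex, nonnegative and $1$-Lipschitz. Its zero set is the set of points satisfying all the cuts.

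**Lemma 4.** *Suppose that finitely many cuts have been imposed and that $e$ is a unit vector orthogonal to their normals. Impose $\langle e,p\rangle\ge\beta$ with coefficient $s$, call the result $f'$, and let $\pi=R^{\partial f'}_\mu\xi$.*

*(i) If $\langle e,\xi\rangle+\mu s<\beta$, then $f'(\pi)>0$.*

*(ii) If the tolerance is now lowered so that $f'(\pi)\ge\lambda(1+\|\pi\|)$, then every function $f$ obtained by further cuts gives the same answer as $f'$ to the query $(\xi,\mu)$.*

**Proof.** The vector $(\xi-\pi)/\mu\in\partial f'(\pi)$ is a convex combination of the slopes of the affine pieces of $f'$. Hence $\langle e,\pi\rangle\le\langle e,\xi\rangle+\mu s$, which proves (i).

In (ii), each later piece is at most $\lambda(1+\|\pi\|)$ at $\pi$. Thus $f\ge f'$ and $f(\pi)=f'(\pi)$. So $\pi$ also minimizes $f+\|\cdot-\xi\|^2/(2\mu)$. □

**Theorem 4.** *(i) Suppose that, for every $f\in\mathcal C$, a resolvent method almost surely converges weakly to a point of $S_f$. Then*
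$$\inf_{f\in\mathcal C}\ \mathbb P\big(\{x_n\}\text{ is Fejér monotone with respect to }S_f\text{ and converges strongly}\big)=0.$$

*(ii) Let $r>0$. No resolvent method is almost surely, for every $f\in\mathcal C$, both strongly convergent to a point of $S_f$ and Fejér monotone with respect to $\{p\in S_f:\|p\|\le r\}$.*

**Proof.** A method contradicting (ii) satisfies the hypothesis of (i). We assume that hypothesis and use one construction for both parts.

Fix $\alpha\in(0,1/3)$ and $\rho>0$. Write $X$ as an orthogonal sum $Y\oplus Z\oplus W$ of infinite-dimensional subspaces. Take a spiral $(u_i,g_i)$ in $Y$, and fix orthonormal sequences in $Z$ and $W$. We simulate the method, answering each query with the function built so far. All cuts and tolerances will be nonrandom: they depend only on the distribution of the simulated run.

*Answering query $n$.* The pair $(\xi_n,\mu_n)$ is already defined as a random variable. An orthonormal sequence is weakly null. So we can choose an unused member $e_n$ of the sequence in $Z$, and then a small admissible $s$, such that
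$$\mathbb P\big(\langle e_n,\xi_n\rangle+\mu_ns<2^{-n}\rho\big)>1-\alpha2^{-n}.$$
Impose $\langle e_n,p\rangle\ge2^{-n}\rho$ with this $s$, and answer with the resulting function $f_n$. By Lemma 4(i), we can lower the tolerance to a number $\lambda_n$ for which the event
$$E_n=\{f_n(\pi_n)\ge\lambda_n(1+\|\pi_n\|)\}$$
has probability at least $1-\alpha2^{-n}$. However the construction continues, Lemma 4(ii) shows that on $E=\bigcap_nE_n$ the simulated run is the true run on the final function.

*Stage $i$.* Put $n_0=1$ and $z_0=0$. At the start of stage $i\ge1$, vectors $h_1,\dots,h_{i-1}\in W$ have been chosen. Impose the cut
$$\langle\tilde g_i,p+\rho u_1\rangle\ge0,\qquad\tilde g_i=g_i+\sum_{k<i}|\langle g_i,u_k\rangle|\,h_k. \tag{17}$$
Answer queries until an index $n=n_i>n_{i-1}$ is reached with
$$\mathbb P\Big(E_1\cap\dots\cap E_{n-1}\cap\{\langle\tilde g_i,x_n+\rho u_1\rangle<-2^{-i-3}\rho\}\Big)\le\alpha2^{-i}. \tag{18}$$

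Such an index exists. Whatever the continuation, the point
$$c=-\rho u_1+\rho\sum_n2^{-n}e_n$$
satisfies every cut with equality. If the stage never ended, we would therefore obtain a function in $\mathcal C$. Almost surely on $E$, the simulated iterates would converge weakly to a point satisfying (17). Since $\mathbb P\big((E_1\cap\dots\cap E_{n-1})\setminus E\big)\to0$, the probability in (18) would tend to $0$, a contradiction.

Put $z_i=x_{n_i}$. Choose $L$ with $2^{-L}\le\alpha2^{-i}$, and take $L$ unused members of the sequence in $W$. If they are given independent uniform signs, the probability that all have positive inner product with $z_i-z_{i-1}$ is at most $2^{-L}$. Some fixed choice of signs therefore gives orthonormal vectors $h_{i,1},\dots,h_{i,L}$ with
$$\mathbb P\big(\langle z_i-z_{i-1},h_{i,l}\rangle>0\text{ for all }l\big)\le\alpha2^{-i}. \tag{19}$$
End the stage by setting $h_i=t_i\sum_lh_{i,l}$, where $t_i>0$ is so small that
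$$\|h_i\|\sum_k|\langle g_k,u_i\rangle|\le2^{-i-4}.$$
The sum is finite by Lemma 3(i).

*The final function.* All stages together define a function $f\in\mathcal C$ with $c\in S_f$. We have $\|c\|\le2\rho$, $\langle z_0-c,u_1\rangle=\rho$ and $\sum_i\|\tilde g_i-g_i\|\le1/16$. By (18) and (19), there is an event $E'\subset E$ of probability at least $1-3\alpha$ on which, for every $i$,
$$\langle\tilde g_i,c-z_i\rangle\le2^{-i-3}\rho,\qquad\langle z_i-z_{i-1},h_{i,l}\rangle\le0\ \text{ for some }l. \tag{20}$$
If (7) holds for an outcome in $E'$, then $\|z_i-c\|\le2\rho$ for all $i$, and hence
$$\sum_i[\langle g_i,c-z_i\rangle]_+\le\frac\rho8+2\rho\sum_i\|\tilde g_i-g_i\|\le\frac\rho4.$$
So (6) holds as well. By Lemma 3, *on $E'$, condition (7) excludes strong convergence.*

*Proof of (i).* The vector $v=u_i+h_{i,l}/t_i$ is orthogonal to every $e_n$, and
$$\langle\tilde g_k,v\rangle=\begin{cases}\langle g_k,u_i\rangle,&k\le i,\\ \langle g_k,u_i\rangle+|\langle g_k,u_i\rangle|,&k>i.\end{cases}$$
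Both expressions are nonnegative. Hence $c+tv\in S_f$ for all $t\ge0$.

Take an outcome in $E'$ for which the run is Fejér monotone with respect to $S_f$. Expanding $\|z_i-c-tv\|^2\le\|z_{i-1}-c-tv\|^2$ and letting $t\to\infty$ gives $\langle z_i-z_{i-1},v\rangle\ge0$. With $l$ as in (20), this yields $\langle z_i-z_{i-1},u_i\rangle\ge0$. Together with $\|z_i-c\|\le\|z_{i-1}-c\|$, it implies (7). The probability in (i) is thus at most $3\alpha$ for this $f$, and $\alpha$ is arbitrary.

*Proof of (ii).* Suppose that such a method exists, and take $\rho=r/18$. On $E$, the outputs up to $x_{n_i}$ are also those of the true run on $f_{n_i-1}\in\mathcal C$. The zero set of that function contains $c$ and $c+16\rho u_i$, by Lemma 3(i). Both points have norm at most $r$. Hence (7) holds almost surely on $E$. The run on $f$ then fails to converge strongly with probability at least $1-3\alpha>0$, a contradiction. □

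Theorem 4(i) shows that the ball in Theorem 1(iii) cannot be replaced by the whole space. It also shows that a method with the guarantee of Theorem 1(ii) must sometimes fail to converge even weakly to a solution. The next theorem shows that the almost sure assertion of Theorem 1(iii) also requires randomness.

**Theorem 5.** *Suppose that a deterministic resolvent method converges strongly to a point of $S_f$ for every $f\in\mathcal C$. Then there are $f\in\mathcal C$ and a bounded set $Q\subset S_f$ such that its output on $f$ is not eventually Fejér monotone with respect to $Q$.*

**Proof.** Write $X=Z\oplus Y_1\oplus Y_2\oplus\cdots$ with infinite-dimensional orthogonal summands. The construction proceeds in phases. At each moment, the *recorded* vectors are the outputs so far and the points $o_k,p_k$ already chosen below.

To answer query $n$, choose a unit vector $e_n\in Z$ orthogonal to $\xi_n$, to $e_1,\dots,e_{n-1}$ and to the recorded vectors. Impose $\langle e_n,p\rangle\ge2^{-n}$ with $s<2^{-n}/\mu_n$. By Lemma 4, we can lower the tolerance so that the answer remains valid after all later cuts.

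Phase $k$ will use a spiral $(u_i^k,g_i^k)$ in $Y_k$ and cuts of the form
$$\langle g_i^k,p+2^{-k}u_1^k\rangle\ge0. \tag{21}$$
The point $\sum_n2^{-n}e_n-\sum_k2^{-k}u_1^k$, summed over the vectors ever introduced, satisfies all cuts. So every continuation gives a function in $\mathcal C$, and the outputs converge strongly to a point satisfying all its cuts. Both kinds of waiting below therefore terminate.

*Phase $k$.* Put $\rho=2^{-k}$. Answer queries until a new output $z_0=x_N$, with $N\ge k+2$, lies within $\rho/2$ of a point $o_k$ of the current zero set. Choose the spiral in the part of $Y_k$ orthogonal to the recorded vectors.

In stage $i\ge1$, impose (21). Then answer queries until a new output $z_i$ satisfies $\langle g_i^k,z_i+\rho u_1^k\rangle\ge-2^{-i-2}\rho$. End the phase after this stage if the current zero set contains a point $p_k$ with
$$\|p_k-z_0\|\le18\rho,\qquad\|z_i-p_k\|>\|z_{i-1}-p_k\|. \tag{22}$$

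Suppose that the phase never ends, and put $c=o_k-\rho u_1^k+\sum_{n\ge N}2^{-n}e_n$. The orthogonality conditions and the choice of $N$ and $z_i$ give (6). They also show that $c$ and $c+16\rho u_i^k$ satisfy all cuts imposed by the end of stage $i$. Both points lie within $18\rho$ of $z_0$. Since neither satisfies (22), condition (7) holds. Lemma 3 now contradicts strong convergence. Hence every phase ends.

Let $f$ be the final function. Put
$$\bar p_k=p_k-\sum_{l>k}2^{-l}u_1^l+\sum_n2^{-n}e_n,$$
where the last sum runs over the queries answered after phase $k$. The added vector is orthogonal to the earlier normals, and $p_k$ is orthogonal to the later ones. Thus $\bar p_k\in S_f$.

The added vector is also orthogonal to the two outputs $z_{i-1},z_i$ in (22), so the strict inequality there holds for $\bar p_k$. Some step of phase $k$ therefore increases the distance to $\bar p_k$. Finally, $Q=\{\bar p_k:k\ge1\}$ is bounded, by (22) and the boundedness of the convergent sequence $\{x_n\}$. □

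**Corollary 2.** *Define the reliability of a resolvent method as the infimum, over $f\in\mathcal C$, of the probability that its output is Fejér monotone with respect to $S_f$ and converges strongly to a point of $S_f$. The supremum of all reliabilities is $1$, and it is not attained. Every deterministic method has reliability $0$, as does every method that almost surely converges weakly to a solution for all $f\in\mathcal C$.*

**Proof.** Theorem 1(ii), with $T_n=R_1^{\partial f}$, gives reliability at least $1-\eta$. The statement on weakly convergent methods is Theorem 4(i). A method of reliability $1$ would be such a method, so none exists. The reliability of a deterministic method is $0$ or $1$, and hence is $0$. □

## 5. Examples

Weak and strong convergence coincide in finite dimensions, so we give analytic examples in place of numerical experiments.

**Example 1** (Random inertia of the form (3) is not enough). By Güler [9], there are a maximal monotone operator $A_1$ on $\ell^2$ with $S=A_1^{-1}(0)\ne\emptyset$ and a point $x_1$ whose orbit under $R=R_1^{A_1}$ does not converge strongly. By Lemma 1(iii),
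$$\delta:=\inf_{n\ge0}d(R^nx_1,S)>0.$$
Take $A_2=0$, $B=F=I$ and $\mu_1=\tau_n=1$, so that $T_n=R$ in (2). Choose $\delta_n>0$ with $\sum_n\delta_n\le\delta/2$.

Since $R$ is nonexpansive, the sequence (3) satisfies $\|x_{n+1}-R^nx_1\|\le\delta/2$. Thus $d(x_n,S)\ge\delta/2$ for all $n$ and for every admissible choice of $\phi_n$, random or not. So Corollaries 2 and 3 of [7] do not hold as stated. Theorem 2 applies to the same data.

**Example 2** (The exponential order in Lemma 2 is attained). Let $c_s=4^{-s}\binom{2s}{s}$ be the Taylor coefficients of $(1-t)^{-1/2}$. Then $\sum_{s=0}^lc_sc_{l-s}=1$ and $c_s^2\le1/(s+1)$. For orthonormal $e_0,\dots,e_N$, put
$$a_m=t_me_0+\sum_{l=1}^mc_{m-l}e_l\quad(0\le m\le N),\qquad p_k=\sum_{l=k}^Nc_{l-k}e_l\quad(1\le k\le N),$$
with $t_m$ chosen so that $\|a_m\|^2=1+\log N$.

Then $\langle a_m,p_k\rangle$ equals $1$ for $m\ge k$ and $0$ otherwise. So $\{a_m\}$ is Fejér monotone with respect to $\{p_1,\dots,p_N\}$, and step $k$ lowers the squared distance to $p_k$ by $2$. Lemma 2 applies with $r^2=2(1+\log N)$ and $\gamma=1$, and the number of steps it counts is $N=\exp(r^2/2-1)$. This count is the reason for the very small probabilities in (9). Parts (i) and (ii) of Theorem 1 need only $\sum_jq_j\le\eta$.

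## 6. Conclusions

For solvable split variational inclusion and fixed point problems in Hilbert spaces, exact Fejér monotonicity and strong convergence can be obtained together with any prescribed probability less than one, without knowledge of $\|B\|$. The risk can be placed on convergence, with monotonicity in every run. It can instead be placed on monotonicity over a given ball, with almost sure convergence. For resolvent methods in infinite-dimensional separable spaces, neither the risk nor the randomness can be removed. We have not determined whether a bounded number of stored iterates suffices, or whether another method can avoid probabilities as small as those in (9).

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
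3. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
4. Kazmi, K.R.; Rizvi, S.H. An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping. *Optim. Lett.* **2014**, *8*, 1113–1124.
5. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
6. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
7. Filali, D.; Dilshad, M.; Alyasi, L.S.M.; Akram, M. Inertial iterative algorithms for split variational inclusion and fixed point problems. *Axioms* **2023**, *12*, 848.
8. Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **1976**, *14*, 877–898.
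9. Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **1991**, *29*, 403–419.
10. Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.* **1975**, *22*, 81–86.
11. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
12. Bauschke, H.H.; Tung, T.T. Cesàro means of firmly nonexpansive iterates need not converge strongly. *arXiv* **2026**, arXiv:2605.25491.
13. Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **1967**, *73*, 957–961.
14. Solodov, M.V.; Svaiter, B.F. Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* **2000**, *87*, 189–202.
15. Bauschke, H.H.; Combettes, P.L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **2001**, *26*, 248–264.
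16. Combettes, P.L.; Pesquet, J.-C. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.* **2015**, *25*, 1221–1248.
17. Combettes, P.L.; Madariaga, J.I. Asymptotic analysis of an abstract stochastic scheme for solving monotone inclusions. *arXiv* **2025**, arXiv:2512.03023.
18. Rumyantsev, A.; Shen, A. Probabilistic constructions of computable objects and a computable version of Lovász local lemma. *Fund. Inform.* **2014**, *132*, 1–14.
19. Zhang, M.R.; Lucas, J.; Hinton, G.; Ba, J. Lookahead optimizer: $k$ steps forward, 1 step back. *Adv. Neural Inf. Process. Syst.* **2019**, *32*.
20. Kwapień, S.; Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.* **1970**, *34*, 43–68.
21. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
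22. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
23. Gronwall, T.H. Über die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$. *Math. Ann.* **1912**, *72*, 228–243.
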